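# CODED QUESTIONS FOR PAID CROWD WORK: THE COST OF SHARED POOLS AND OF RANDOM PARTICIPATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose crowdworkers help estimate a parameter that is uniform on $[0,1]$. Each may be asked for any $[0,1]$-valued function of it, chosen in advance, and uniform noise of width $1/(M-1)$ is added to the answer, where $M\ge2$ is an integer. Such coding makes the mean-squared error (MSE) exponentially small, and we ask how small. When $n$ workers draw questions independently from one pool and all answer, we prove that for every fixed $M$ the best MSE is $M^{-2n/3}$, up to a factor $O(n^2)$. This exponent is one third of that for individually assigned questions, and the full loss already occurs with three workers per pool. When each worker accepts with a fixed probability $q\in(0,1)$, the exponent cannot exceed $-\ln(1-q)$. We prove that as $M$ grows, the best exponent falls short of this limit by $\exp\{-\Theta(\sqrt{\ln M})\}$, whether questions are pooled or assigned. Earlier bounds placed this gap only between the orders $1/M$ and $\ln\ln M/\ln M$.

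***Index Terms***— analog coding, crowdsourcing, distributed estimation, error exponents, twenty questions

## 1. INTRODUCTION

In his theory of random search, Rényi observed that questions drawn at random identify a hidden object almost as quickly as carefully planned ones [1]. Random questions suit crowd platforms, where a requester posts a pool of tasks and whoever arrives takes one. For estimating a real number under squared error, however, we will see that drawing questions independently forfeits two thirds of the error exponent, however the pool is designed.

Song, Phua, and Varshney [2] studied estimation by paid workers who report a parameter through uniform noise. They treated both a fixed number of workers of differing quality and a random number of workers of equal quality. Their estimators combine raw answers and have MSE of order $n^{-2}$. Noting that coding helps in crowdsourced classification [3], they proposed analog coding for estimation as future work.

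This paper bounds how far coding can improve their results in both settings. For a fixed crowd on a bounded number of platforms, we find the optimal exponent exactly and derive the best use of a budget. The main tool is an entropy inequality for two independent draws from the posterior. For a random crowd, we determine how precise the answers must be for the exponent to come within $\varepsilon$ of its limit: $\Theta(\log^2(1/\varepsilon))$ bits per answer are necessary and sufficient.

The closest prior work is on parameter modulation and estimation. Exact MSE exponents are known for the continuous-time Gaussian [4] and Poisson [5] channels. For discrete memoryless channels, Merhav [6] gave upper and lower bounds that in general do not meet, and we improve both for erasure channels with large alphabets. Chung et al. [7] analyzed particular random and superposition designs for noisy twenty questions. We know of no earlier converse that matches random coding over all pools and alphabets.

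Several of our ingredients are borrowed. Splitting the answers into two batches follows the straight-line bound of [8]. The layered code and the telescoping entropy sum in Section 4 come from priority encoding and multilevel diversity coding [9, 10], which [11] applied to multiple descriptions.

## 2. CODED QUESTIONS IN UNIFORM NOISE

The parameter $\theta$ is uniform on $[0,1]$. A *question* is a measurable function $f:[0,1]\to[0,1]$. A worker of width $\alpha$ answers $f(\theta)+Z$, where $Z$ is independent uniform noise of width $\alpha$. The raw answers of [2] correspond to $f(\theta)=\theta$. As in [3, 7], the error enters after the question is evaluated. This assumption matters: if workers could see only $\theta+Z$, no question would be better than the raw one.

Each platform posts a *pool*, which is a probability distribution on questions, and its workers draw from the pool independently. A platform with one worker amounts to an individually assigned question. Pools are fixed before anyone responds. The estimator sees the platform, the question, and the answer of each respondent. We write $\mathsf{mse}^*$ for the infimum of the MSE over pools and estimators.

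We assume $M=1+1/\alpha$ is an integer and say the worker has $M$ *levels*. The name is explained by the familiar link between uniform noise and dithered quantization [12]. Shift the noise to $[0,\alpha)$ and write the answer as $\alpha X+T$, with $X$ an integer and $T\in[0,\alpha)$. Then $T$ is uniform and independent of $(f,\theta)$, and

$$X=\varphi(\theta),\qquad \varphi(u)=\left\lceil \frac{f(u)-T}{\alpha}\right\rceil\in\{0,\dots,M-1\}.$$

So a worker supplies a random *label function* $\varphi$, independent of $\theta$, together with the label $\varphi(\theta)$. We identify $\varphi$ with the pair $(f,T)$. Workers on one platform have i.i.d. label functions. Conversely, any function $\psi$ with values in $\{0,\dots,M-1\}$ is received exactly by asking $f=\alpha\psi$.

For other widths, our lower bounds on the MSE hold with $M=\lceil1/\alpha\rceil+1$ and our constructions with $M=\lfloor1/\alpha\rfloor+1$.

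## 3. CODING FOR A FIXED NUMBER OF WORKERS

Here every worker answers, and quality may differ between platforms.

**Theorem 1** *Let platform $k\in\{1,\dots,K\}$ have $g_k\ge1$ workers, each with $M_k\ge2$ levels. Put $\bar g_k=\max\{g_k,3\}$ and $S=\sum_k\bar g_k\ln M_k$. Then*

$$\frac{1}{200(S+1)^2}\prod_kM_k^{-\lceil2\bar g_k/3\rceil}\;\le\;\mathsf{mse}^*\;\le\;\frac54\prod_kM_k^{-2\bar g_k/3}.$$

The two products are equal when each $g_k$ is at most three or a multiple of three. They differ by a bounded factor when $K$ and the $M_k$ are fixed. In particular, one platform with $n$ workers has $\mathsf{mse}^*=M^{-2n/3}$ up to a factor $O(n^2)$, for fixed $M$.

Pools of one, two, and three workers give exponents per worker of $2\ln M$, $\ln M$, and $\frac23\ln M$. Thus three workers sharing a pool are as costly, in the exponent, as the whole crowd sharing it. The lower bound also covers the joint population model of [2], because revealing each worker's quality can only help.

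For illustration, take $n=60$ and $\alpha=1$. The midrange of raw answers has MSE $1.3\times10^{-4}$. The best single pool has MSE between $2\times10^{-18}$ and $1.2\times10^{-12}$. Assigning one binary digit of $\theta$ to each worker gives $6.3\times10^{-38}$.

### 3.1. Lower Bound

The proof rests on the following inequality, in which $D(\cdot\|\cdot)$ is relative entropy.

**Lemma 1** *Let $\theta$ have law $\mu$, and let $\Phi$ be an independent random function taking at most $m$ values. Given $(\theta,\Phi)$, draw $\theta'$ from $\mu$ conditioned on the cell $A=\{u:\Phi(u)=\Phi(\theta)\}$. Let $J$ be the law of $(\theta,\theta')$, and let $\kappa(u,v)=\Pr\{\Phi(u)=\Phi(v)\}$. Then $(\theta,\theta',\Phi)$ and $(\theta',\theta,\Phi)$ have the same law, and*

$$D(J\,\|\,\mu\otimes\mu)+\mathbb E\ln\frac1{\kappa(\theta,\theta')}\le\ln m .$$

To see this, let $P$ be the law of $\Phi$. With respect to $\mu\otimes\mu\otimes P$, the triple has density $\mathbf 1\{\Phi(\theta)=\Phi(\theta')\}/\mu(A)$, which is symmetric in $\theta$ and $\theta'$. Its relative entropy is $\mathbb E\ln(1/\mu(A))$. This is the mean entropy of a distribution on at most $m$ cells, so it is at most $\ln m$.

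By the chain rule, the same relative entropy equals

$$D(J\,\|\,\mu\otimes\mu)+\mathbb E\,D(P_{\Phi\mid\theta,\theta'}\,\|\,P).$$

The conditional law $P_{\Phi\mid\theta,\theta'}$ is concentrated on an event of $P$-probability $\kappa(\theta,\theta')$. Its relative entropy is therefore at least $\ln(1/\kappa(\theta,\theta'))$, which proves the lemma. ∎

We now prove the lower bound in Theorem 1. Extra workers can be ignored, so we may assume $g_k=\bar g_k$. Fix any pools and any estimator, with error $\mathsf{mse}$. Let $\kappa_k(u,v)$ be the probability that a label function from platform $k$ agrees at $u$ and $v$.

*A second candidate.* Form a first batch of $t_k=\lfloor g_k/3\rfloor\ge1$ workers from each platform $k$. Let $\Phi$ be the tuple of their label functions, and draw $\theta'$ as in Lemma 1, with $\mu$ uniform. Put $\Delta=|\theta-\theta'|$.

Run the estimator once on the labels at $\theta$ and once on the labels at $\theta'$, using the same label functions. By symmetry, both runs have error $\mathsf{mse}$. If all remaining workers also give equal labels at $\theta$ and $\theta'$, the two runs return the same estimate. Their squared errors then sum to at least $\Delta^2/2$. The remaining label functions are independent of $(\theta,\theta')$, so

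$$4\,\mathsf{mse}\ge\mathbb E\Big[\Delta^2\prod_k\kappa_k(\theta,\theta')^{g_k-t_k}\Big].$$

Write $a_k=\mathbb E\ln(1/\kappa_k(\theta,\theta'))$. Jensen's inequality gives

$$\ln(4\,\mathsf{mse})\ge-2\,\mathbb E\ln\frac1\Delta-\sum_k(g_k-t_k)a_k. \tag{1}$$

We bound both terms using $I=D(J\,\|\,\mu\otimes\mu)$, which will cancel.

*Agreement of the remaining workers.* The function $\Phi$ takes at most $\prod_kM_k^{t_k}$ values, and its agreement probability is $\prod_k\kappa_k^{t_k}$. Lemma 1 gives

$$I+\sum_kt_ka_k\le\sum_kt_k\ln M_k. \tag{2}$$

We also have $a_k\le\ln M_k$ for each $k$. Indeed, single out one first-batch worker of platform $k$, and condition on the functions and labels of the other first-batch workers. Apply Lemma 1 to the resulting posterior and to that one worker's function, drop the nonnegative relative entropy, and average.

Now $g_k-t_k=2t_k+(g_k-3t_k)$, with $g_k-3t_k\ge0$. Combining these bounds,

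$$\sum_k(g_k-t_k)a_k\le\sum_k(g_k-t_k)\ln M_k-2I. \tag{3}$$

*Distance between the candidates.* For $0<\gamma<1$, the variational inequality for relative entropy gives

$$\gamma\,\mathbb E\ln\frac1\Delta\le I+\ln\int_0^1\!\!\int_0^1\frac{du\,dv}{|u-v|^{\gamma}}\le I+\ln\frac2{1-\gamma}.$$

Take $\gamma=S/(S+1)$. By (2), $I\le S/3$. Since $S>2$, we also have $\ln(2S+2)/S<0.9$. Hence

$$\mathbb E\ln\frac1\Delta\le I+\ln(2S+2)+\frac54. \tag{4}$$

Substituting (3) and (4) into (1) cancels $I$. The lower bound follows because $g_k-t_k=\lceil2g_k/3\rceil$ and $16e^{5/2}<200$. ∎

### 3.2. Constructions

For the upper bound in Theorem 1, put

$$Q=\prod_{k:\,g_k\le2}M_k,\qquad V=\prod_{k:\,g_k\ge3}M_k^{g_k},\qquad R=\lceil V^{1/3}\rceil .$$

Divide $[0,1]$ into $Q$ equal intervals, and divide each of these into $R$ equal pieces. Every platform with $g_k\le2$ posts a single question, asking for one digit of the index of the interval. Together these reveal the interval.

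The other platforms use the standard random code: each worker draws independent uniform labels for the pieces. The estimator returns the midpoint of any piece consistent with all answers. Some wrong piece in the interval is consistent with probability at most $(R-1)/V$. For every $\theta$, the MSE is thus at most

$$Q^{-2}\Big(\frac1{4R^2}+\frac{R-1}V\Big)\le\frac54\,Q^{-2}V^{-2/3}.$$

This completes the proof of Theorem 1. ∎

The factor $(S+1)^{-2}$ in the lower bound cannot be removed. The next example shows that its power cannot be lowered below $4/3$.

**Theorem 2** *One platform with three workers of $M=2^r$ levels has $\mathsf{mse}^*\le33\,M^{-2}r^{-4/3}$.*

To prove this, let $b=r+\lceil\frac23\log_2r\rceil\le2r$ and $R=2^b$, so that $Mr^{2/3}\le R\le2Mr^{2/3}$. Each worker draws $j$ uniformly from $\{0,\dots,r-1\}$. The worker reports the first $j$ bits of $\theta$ and a uniformly random $(r-j)$-bit label of its first $b$ bits. The estimator returns the midpoint of any consistent $b$-bit interval.

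Consider a wrong $b$-bit string that shares exactly $i$ leading bits with the true one. One worker fails to exclude it with probability at most $r^{-1}\sum_{j\le i}2^{j-r}\le2^{i+1}/(rM)$. There are at most $R2^{-i}$ such strings, and choosing one costs squared error at most $4^{-i}$. So the MSE is at most

$$\frac1{R^2}+\sum_{i<b}R\,8^{-i}\Big(\frac{2^{i+1}}{rM}\Big)^3=\frac1{R^2}+\frac{8Rb}{(rM)^3}\le\frac{33}{M^2r^{4/3}}.\qquad∎$$

### 3.3. Payment Allocation

Fix $K$ platforms, and suppose a completed task on platform $k$ costs $c_k>0$. Optimizing Theorem 1 over the $g_k$ shows that the best MSE under budget $B$ satisfies

$$-\ln\mathsf{mse}^*=\frac{2B}3\max_k\frac{\ln M_k}{c_k}+O(\ln B).$$

With raw answers and a large budget, the estimator of [2] ranks platforms by $1/(\alpha_kc_k)$ instead. Coding therefore lowers the premium worth paying for precision. An expert of width $\frac12$ is worth two amateurs of width $1$ without coding, but only $\log_23\approx1.58$ amateurs with it.

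## 4. CODING FOR A RANDOM NUMBER OF WORKERS

Now let $n$ workers of $M$ levels each accept independently with probability $q\in(0,1)$. In the choice model of [2], $q=q(c)$ is set by a common payment $c$. Nobody answers with probability $(1-q)^n$, so the MSE exponent is at most

$$E_*=-\ln(1-q).$$

If questions could be handed out after acceptance, asking for successive digits would give MSE $(1-q+qM^{-2})^n/12$. That exponent falls short of $E_*$ by only $O(M^{-2})$. Committing to the questions in advance costs much more.

**Theorem 3** *Fix $q\in(0,1)$.*

*(a) For every $M\ge2$, even with individually assigned questions,*

$$\limsup_{n\to\infty}-\frac1n\ln\mathsf{mse}^*\le E_*-\frac qe\,e^{-2\sqrt{\ln M}}.$$

*(b) As $M\to\infty$, a single pool achieves*

$$\liminf_{n\to\infty}-\frac1n\ln\mathsf{mse}^*\ge E_*-e^{-(\sqrt{2\ln3}-o(1))\sqrt{\ln M}}.$$

Equivalently, coming within $\varepsilon$ of $E_*$ requires $\ln M\ge(\frac14-o(1))\ln^2(1/\varepsilon)$, and $\ln M=(\frac1{2\ln3}+o(1))\ln^2(1/\varepsilon)$ suffices.

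With assigned questions, this is the modulation and estimation problem for the $M$-ary erasure channel. Its Gallager function is $E_0(\varrho)=-\ln(1-q+qM^{-\varrho})$. The converse in [6, Thm. 1] bounds the exponent by $\min\{E_0(2),(1-1/M)E_*\}$, which gives a gap of order $1/M$. The scheme in [6, Thm. 2] attains $\max_{0\le\varrho\le1}2E_0(\varrho)/(2+\varrho)$ for large $M$, which leaves a gap of order $\ln\ln M/\ln M$. Theorem 3 shows that neither has the right order.

### 4.1. Lower Bound

Suppose that $0<\varepsilon<q/e$, and that for infinitely many $n$ some design has $\mathsf{mse}\le(1-q)^ne^{\varepsilon n}$. We show that

$$\ln M\ge\tfrac14\big(\ln(q/\varepsilon)-1\big)^2. \tag{5}$$

This rearranges to $\varepsilon\ge(q/e)e^{-2\sqrt{\ln M}}$, which is part (a).

*Accuracy from few answers.* Put the workers in uniformly random order, and let $X_1,\dots,X_n$ be their labels in that order. Let $W$ consist of the order and all label functions, so that $W$ is independent of $\theta$. Let $d_t$ be the minimum MSE given $W$ and $X^t=(X_1,\dots,X_t)$.

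Given that exactly $t$ workers accept, they form a uniformly random set. Therefore

$$\mathsf{mse}\ge\binom nt q^t(1-q)^{n-t}d_t\ge\Big(\frac{nq}t\Big)^t(1-q)^nd_t .$$

It follows that

$$d_t\le e^{-2s(t)},\qquad s(t)=\tfrac12\big(t\ln(nq/t)-\varepsilon n\big).$$

Fix a partition $\varepsilon/q=x_0<x_1<\dots<x_L=1/e$. Set

$$t_j=\lceil x_jnq\rceil,\qquad b_j=\lfloor s(t_j)/\ln2\rfloor,\qquad U_j=\lfloor2^{b_j}\theta\rfloor .$$

As $n\to\infty$, we have $(b_j\ln2)/n\to\sigma(x_j)$, where $\sigma(x)=\frac12(qx\ln(1/x)-\varepsilon)$. This function is positive and strictly increasing on $[\varepsilon/q,1/e]$. So for large $n$ the $b_j$ are positive and increasing, and $U_{j-1}$ is a function of $U_j$.

If $\hat\theta$ attains $d_{t_j}$, the integer $U_j-\lfloor2^{b_j}\hat\theta\rfloor$ has second moment at most $(2^{b_j}\sqrt{d_{t_j}}+1)^2\le4$. The entropy of an integer variable with variance at most $v$ is at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Hence

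$$H(U_j\mid X^{t_j},W)\le3. \tag{6}$$

*Adding up the layers.* Define $h_j(t)=H(X^t\mid U_j,W)/t$, which lies in $[0,\ln M]$. Because the order is uniformly random,

$$H(X_{t+1}\mid X^t,U_j,W)\le H(X_{t+1}\mid X_2,\dots,X_t,U_j,W)=H(X_t\mid X^{t-1},U_j,W).$$

Thus $h_j(t)$ is nonincreasing in $t$, which is Han's inequality. Together with (6), this gives

$$
\begin{aligned}
h_{j-1}(t_{j-1})-h_j(t_j)&\ge h_{j-1}(t_j)-h_j(t_j)\\
&=\frac{I(U_j;X^{t_j}\mid U_{j-1},W)}{t_j}\\
&\ge\frac{(b_j-b_{j-1})\ln2-3}{t_j}.
\end{aligned}
$$

Sum over $j=1,\dots,L$ and let $n\to\infty$ to obtain

$$\ln M\ge\sum_{j=1}^L\frac{\sigma(x_j)-\sigma(x_{j-1})}{qx_j}.$$

As the partition is refined, the right side tends to

$$\int_{\varepsilon/q}^{1/e}\frac{\ln(1/x)-1}{2x}\,dx=\tfrac14\big(\ln(q/\varepsilon)-1\big)^2 .$$

This proves (5). ∎

### 4.2. Layered Pool

For part (b), we split $\theta$ into $L$ digits whose lengths grow by a factor of about three. Each digit receives its own share of every answer. Put $\rho=q/(1-q)$, $C=\lceil2\rho/E_*\rceil$, and $s_0=0$. For $1\le j\le L$, set

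$$s_j=E_*3^{j-L}\Big(1-\frac j{2L}\Big),\qquad R_j=\big\lceil e^{n(s_j-s_{j-1})}\big\rceil,\qquad m_j=CL\,3^{L-j}.$$

The $s_j$ are increasing, and $s_L=E_*/2$.

Expand $\theta$ in the mixed radix $(R_1,\dots,R_L)$. For each $j$, each worker independently draws a uniformly random map from the $R_j$ digit values to $m_j$ labels. The worker reports the $L$ resulting labels. This fits in one answer provided

$$\prod_jm_j=(CL)^L\,3^{L(L-1)/2}\le M. \tag{7}$$

The estimator chooses any consistent value for each digit and returns the midpoint of the corresponding interval.

A given wrong value of digit $j$ survives with probability $(1-q+q/m_j)^n\le(1-q)^ne^{n\rho/m_j}$. If $j$ is the first wrong digit, the squared error is at most $e^{-2ns_{j-1}}$. If no digit is wrong, it is at most $e^{-2ns_L}=(1-q)^n$. Since $R_j-1\le e^{n(s_j-s_{j-1})}$, for every $\theta$ we have

$$\mathsf{mse}\le(1-q)^n\Big(1+\sum_{j=1}^Le^{n(s_j-3s_{j-1}+\rho/m_j)}\Big).$$

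By the choice of $C$, $\rho/m_j\le E_*3^{j-L}/(2L)$. For $j\ge2$, the right side of this inequality equals $3s_{j-1}-s_j$, so those terms of the sum are at most one. For $j=1$, we have $s_1+\rho/m_1\le E_*3^{1-L}$. Therefore

$$\mathsf{mse}\le(L+1)(1-q)^n\exp\{nE_*3^{1-L}\}.$$

The largest $L$ satisfying (7) is $(1+o(1))\sqrt{2\ln M/\ln3}$, and part (b) follows. ∎

## 5. CONCLUSION

When noise enters after a question is evaluated, coding turns the $n^{-2}$ error of raw crowd estimates into an exponentially small one. Two features of crowd work limit the gain. Drawing questions from a shared pool leaves exactly one third of the exponent. Committing to questions before knowing who will accept costs $\exp\{-\Theta(\sqrt{\ln M})\}$ in the exponent, relative to the limit set by an empty crowd.

Three gaps remain. The ceiling in Theorem 1 leaves the exponent undetermined for many small platforms of sizes such as four or five. The smallest valid power of $S+1$ in that theorem is known only to lie between $4/3$ and $2$. The constant multiplying $\sqrt{\ln M}$ in Theorem 3 is known only to lie between $\sqrt{2\ln3}\approx1.48$ and $2$.
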